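\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{On the Functional-Repair Capacity of Heterogeneous Distributed Storage Systems with Chosen Surviving Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a heterogeneous distributed storage system (DSS), a failed node can be repaired from one of several prescribed surviving sets. The min-cut bound of Benerjee and Gupta assumes that the worst set is used. We determine the capacity when the system chooses among the available sets, for functional repair of single failures with integer packet budgets and known repair history. The capacity is given by a finite min--max recursion. Linear codes attain it, for an unbounded number of repairs, over every field with at least $2^{n-1}$ elements, where $n$ is the number of nodes. It can be strictly larger than the capacity under every fixed choice of surviving sets. When storage sizes are written in unary, we show that deciding whether a file of a given size can be stored is EXPTIME-complete. Hardness holds even if every node stores one packet and has at most two surviving sets.
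\end{abstract}

\section{Introduction}
A distributed storage system (DSS) keeps a file on $n$ unreliable nodes so that any $k$ of them can recover it. A failed node is replaced by a newcomer, which downloads data from some helper nodes. Under functional repair the new content may differ from the lost content. Dimakis et al.\ \cite{dimakis} found the tradeoff between storage and repair bandwidth for homogeneous systems by computing min-cuts of information flow graphs. Wu \cite{wu} showed that a fixed finite field suffices for any number of repairs.

Ernvall et al.\ \cite{ernvall} extended the min-cut formula to nodes with unequal resources. Benerjee and Gupta \cite{bg} gave each node its own list of admissible helper sets, called surviving sets. Their main theorem bounds every min-cut from below by a minimum over sequences of $k$ failures and surviving sets. Unequal downloads were added in \cite{bg2}. All these formulas minimize over the helpers, so they describe a system that has no control over which helpers it uses.

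Ahmad and Wang \cite{aw} studied homogeneous systems that choose their helpers, possibly as a function of the whole failure history. They used the min-cut condition as a necessary condition and determined when choice improves it. They proved sufficiency for particular selection schemes at the minimum bandwidth point \cite{aw,awcodes}. They also showed that changing the choice over time can help when some nodes are temporarily unavailable \cite{awlrrc}. Recently, Gao and Shum \cite{gs} attained the classical homogeneous bound with a specific selection rule and no computation at the helpers. To our knowledge, no procedure has been given for finding the optimum over all selection rules, even for homogeneous systems.

In this work we replace the bound of \cite{bg} by the exact capacity of a heterogeneous DSS that chooses among its available surviving sets. The formula of \cite{bg} is the special case in which only one set is available at each failure. We give matching codes and an exponential-time algorithm. We then prove that the problem is EXPTIME-complete. In particular, no polynomial-time algorithm exists. Moreover, while $k$ failures suffice to reach the worst cut in \cite{bg}, here $2^{n^{\Omega(1)}}$ failures may be needed.

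Several ingredients are known. Optimizing the min-cut over selection rules is the viewpoint of \cite{aw}. Choosing coding vectors outside finitely many subspaces so as to keep an invariant follows \cite{jaggi,wu}. Families of code states closed under repair appear in \cite{hp}. Encoding exponentially many cut values in one small matrix is an idea of Kratsch and Wahlstr\"om \cite{kw}. Our hardness proof starts from a standard kind of formula game \cite{sc}.

\textit{Organization}: Section II sets up the model and Section III states the results. Section IV proves the capacity theorem. Section V proves the complexity theorem, and Section VI concludes.

\section{Model}
Let $1\le k<n$, and identify node $U_i$ with $i\in[n]=\{1,\dots,n\}$. Node $i$ stores $\alpha_i$ packets. It has a nonempty family $\cS_i$ of \emph{surviving sets}, each a nonempty subset of $[n]\setminus\{i\}$. When $i$ is repaired from $S\in\cS_i$, helper $j\in S$ sends $\beta_{i,S,j}$ packets. All these numbers are positive integers. In \cite{bg}, every $\beta_{i,S,j}$ equals one number $\beta$, and the sets in $\cS_i$ have a common size $d_i$. Nodes fail one at a time.

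\begin{definition}[Events and rules]
An \emph{event} is a pair $(i,\cM)$ with $\emptyset\ne\cM\subseteq\cS_i$. It means that node $i$ fails and the sets in $\cM$ are available. A DSS comes with a nonempty set $\cE$ of events, which may occur in any order and any number of times. A \emph{selection rule} picks $S\in\cM$ as a function of the events so far. It has $K$ \emph{states} if it is implemented by a deterministic automaton with $K$ states that reads the events.
\end{definition}

We call the system \emph{blind} if its events are all pairs $(i,\{S\})$ with $S\in\cS_i$, and \emph{free} if they are all pairs $(i,\cS_i)$. Temporary unavailability of helpers lies between these cases.

A \emph{history} is a finite sequence of repairs $(i,S)$ with $S\in\cS_i$. In a \emph{code}, a packet is a symbol from an alphabet of size $Q\ge2$. Each helper sends a function of its content, the newcomer stores a function of what it receives, and any $k$ current contents must determine the file. All these functions may be nonlinear and may depend on the history. A code for $M$ files has size $\log_Q M$. The \emph{capacity} $C$ is the supremum of this size over all alphabets, rules and codes that work for every sequence of events.

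The information flow graph of a history has a source $s$ and one pair of vertices $In,Out$ for each \emph{version} of a node. There are $n$ initial versions, and each repair creates one more. For a version of node $i$, the edge from $In$ to $Out$ has capacity $\alpha_i$. An initial $In$ receives an edge of infinite capacity from $s$. The $In$ created by a repair $(i,S)$ receives an edge of capacity $\beta_{i,S,j}$ from the current $Out$ of each $j\in S$.

\begin{definition}[Profile]
The \emph{profile} of a history is the function $f$ for which $f(A)$, $A\subseteq[n]$, is the min-cut between $s$ and the current $Out$ vertices of $A$. Put
\[
\mu(f)=\min_{|A|=k}f(A).
\]
A history is \emph{$B$-safe} if $\mu\ge B$ for the profile of each of its prefixes, including the empty one and the history itself.
\end{definition}

For constant $\beta$, Theorem 4 of \cite{bg} states that every profile satisfies $\mu(f)\ge C_{\rm BG}$, where
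\begin{equation}\label{bg}
C_{\rm BG}=\min\sum_{j=1}^k\min\bigl\{\alpha_{i_j},\,|S_j\setminus\{i_1,\dots,i_{j-1}\}|\,\beta\bigr\}.
\end{equation}
The outer minimum is over distinct nodes $i_1,\dots,i_k$ and sets $S_j\in\cS_{i_j}$. Equality holds for the history formed by a minimizing sequence.

A free system can improve on (\ref{bg}) by fixing one surviving set per node and discarding the rest. Let $C_{\rm fix}$ be the largest value of (\ref{bg}) obtained in this way. Even this can be less than the capacity.

\begin{table}[ht]
\caption{Surviving sets of the $(7,5)$ DSS in Example \ref{ex}.}
\label{tab}
\centering
\begin{tabular}{|c||c|}
\hline
Node & Surviving sets\\
\hline\hline
$U_1$ & $\{U_3,U_4\},\ \{U_3,U_6\}$\\
$U_2$ & $\{U_1,U_4\},\ \{U_1,U_6\}$\\
$U_3$ & $\{U_2,U_4\},\ \{U_2,U_6\}$\\
\hline
$U_4$ & $\{U_5\}$\\
$U_5$ & $\{U_4\}$\\
\hline
$U_6$ & $\{U_7\}$\\
$U_7$ & $\{U_6\}$\\
\hline
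\end{tabular}
\end{table}

\begin{example}\label{ex}
The free system of Table \ref{tab}, with $k=5$ and $\alpha_i=\beta=1$, has $C_{\rm BG}=C_{\rm fix}=2$ and $C=3$.
\end{example}
\begin{proof}
Any five nodes meet at least two of the three groups in the table. The first node from each group contributes $1$ to (\ref{bg}), so $C_{\rm BG}\ge2$. Under a fixed choice, two of $U_1,U_2,U_3$ use the same one of $U_4,U_6$. By symmetry, let $U_2$ and $U_3$ use $U_4$. The order $U_1,U_4,U_5,U_2,U_3$ then gives the value $2$. Hence $C_{\rm fix}\le2$.

Now take a file $(\xi_1,\xi_2,\xi_3)\in\F_2^3$. Store $\xi_1$ on $U_4,U_5$ and $\xi_2$ on $U_6,U_7$. Keep on $U_1,U_2,U_3$ three distinct linear forms from
\[
\xi_3,\quad \xi_3+\xi_1,\quad \xi_3+\xi_2,\quad \xi_3+\xi_1+\xi_2 .
\]
When one of these three nodes fails, it can obtain the form of its cyclic predecessor plus either $\xi_1$ or $\xi_2$. At least one of the two results differs from the form on the third node, and we choose such a result. Any five nodes contain all of $U_1,U_2,U_3$ or meet all three groups, and in both cases they decode. Thus $C\ge3$. After failures of $U_5,U_7,U_2,U_3$ in this order, all contents are functions of the initial contents of $U_1,U_4,U_6$. Thus $C\le3$.
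\end{proof}

\section{Main Results}
The empty history has the profile $f_0(A)=\sum_{i\in A}\alpha_i$. For a function $f$ on subsets of $[n]$, define $f'=R_{i,S}f$ as follows. For each $A\subseteq[n]\setminus\{i\}$, put $f'(A)=f(A)$ and
\begin{multline}\label{update}
f'(A\cup\{i\})=\min\Bigl\{f(A)+\alpha_i,\\
\min_{P\subseteq S}\Bigl[f(A\cup P)+\sum_{j\in S\setminus P}\beta_{i,S,j}\Bigr]\Bigr\}.
\end{multline}
Define $C_0(f)=\mu(f)$ and
\begin{equation}\label{rec}
C_{T+1}(f)=\min\Bigl\{\mu(f),\min_{(i,\cM)\in\cE}\max_{S\in\cM}C_T(R_{i,S}f)\Bigr\}.
\end{equation}
Finally, let
\[
m=\sum_{i=1}^n\alpha_i,\qquad N=2^{nm^2},\qquad q_0=\sum_{j=0}^{k-1}\binom{n-1}{j}.
\]
Note that $q_0\le2^{n-1}$.

\begin{theorem}\label{capacity}
For every DSS of Section II the following hold.
\begin{enumerate}
\item The capacity is $C=C_T(f_0)$ for every $T\ge N$.
\item Some rule with at most $N$ states keeps the min-cut to every set of $k$ nodes at least $C$ forever. No rule does this for a larger value.
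\item If a rule produces only $B$-safe histories, where $B$ is a positive integer, then for every prime power $q\ge q_0$ a linear code over $\F_q$ stores $B$ packets under that rule. In particular, $C$ is attained.
\item The capacity and an optimal rule can be computed in time $2^{O(nm^2)}$ times a polynomial in the length of the description of the DSS.
\end{enumerate}
\end{theorem}

\begin{remark}
For a blind system with constant $\beta$ the maxima in (\ref{rec}) are trivial, so $C=C_{\rm BG}$. For a free system, $C\ge C_{\rm fix}\ge C_{\rm BG}$. The second gap can be a factor of $k/2$, by the pairing scheme familiar from \cite{aw}. Indeed, let $n$ be even, let $\alpha_i=\beta=1$, and allow any single helper. Then $C_{\rm BG}=1$, while pairing the nodes gives $C_{\rm fix}\ge\lceil k/2\rceil$.

Part 3 also shows that the necessary min-cut condition of \cite{aw} is sufficient, for every selection rule and all integer $\alpha,\beta$.
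\end{remark}

The next theorem shows that the exponential running time, horizon and number of states in Theorem \ref{capacity} cannot be made polynomial. Call a DSS \emph{simple} if it is free, all $\alpha_i$ and $\beta_{i,S,j}$ equal $1$, and every node has at most two surviving sets, which are of equal size. Simple systems satisfy all the restrictions on parameters made in \cite{bg}.

\begin{theorem}\label{hard}
\mbox{}
\begin{enumerate}
\item Given an integer $B$ and a DSS, with its events listed and the $\alpha_i$ in unary, deciding whether $C\ge B$ is EXPTIME-complete. It remains so for simple systems.
\item There is a constant $c>0$ and there are arbitrarily large simple systems with $C_T(f_0)>C$ for all $T\le2^{n^c}$.
\item There is a constant $c>0$ and there are arbitrarily large simple systems in which every rule that attains the capacity needs at least $2^{n^c}$ states.
\end{enumerate}
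\end{theorem}

Formula (\ref{bg}) can be evaluated in polynomial space. So can any formula with polynomially many minima and maxima over choices of polynomial length, applied to a polynomial-time computable expression. By part 1, no such formula gives $C$ for all simple systems unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

\section{Proof of Theorem \ref{capacity}}
We first track the profile exactly, and then realize it by ranks over a fixed field. This realization gives the codes. It also shows that only singly exponentially many profiles matter, although each profile has $2^n$ entries.

\begin{lemma}\label{profile}
If a history has profile $f$, then its extension by $(i,S)$ has profile $R_{i,S}f$.
\end{lemma}
\begin{proof}
Let $i\notin A$. The two new vertices have no path to an old vertex, so the min-cut to $A$ is unchanged.

Consider a cut for $A\cup\{i\}$. If the new $In$ is on the source side, the cut contains the new storage edge and a cut for $A$ in the old graph. Otherwise, let $P$ be the set of helpers whose current $Out$ is on the sink side. The cut then contains the repair edges from $S\setminus P$ and a cut for $A\cup P$ in the old graph. So its value is at least (\ref{update}). Conversely, a minimum cut for $A$, or for $A\cup P$, extends to a cut whose value is at most the corresponding term of (\ref{update}).
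\end{proof}

\begin{lemma}\label{generic}
Let $V,W_1,\dots,W_r$ be subspaces of $\F_q^B$, where at most $q$ of the $W_j$ differ from $\F_q^B$. For every integer $e\ge0$ there is a subspace $X\subseteq V$ with $\dim X\le e$ such that, for all $j$,
\[
\dim(W_j+X)=\min\{\dim W_j+e,\ \dim(W_j+V)\}.
\]
\end{lemma}
\begin{proof}
Start with $X=0$ and perform $e$ steps. At each step, add to $X$ a vector of $V$ outside all those subspaces $(W_j+X)\cap V$ that are proper in $V$. If there are none, add $0$. Otherwise the vector exists, since $q$ proper subspaces cover at most $1+q(|V|/q-1)<|V|$ vectors. Each step raises $\dim(W_j+X)$ by one unless $W_j+X$ already contains $V$.
\end{proof}

For subspaces $X_1,\dots,X_n$, write $X_A=\sum_{i\in A}X_i$. We think of $X_i$ as the span of the coding vectors on node $i$.

\begin{lemma}\label{realize}
Let $q\ge q_0$ be a prime power and $B$ a positive integer. There is a linear encoding and repair procedure over $\F_q$, which needs no knowledge of future repairs, such that after every $B$-safe history, with profile $f$,
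\begin{equation}\label{inv}
\dim X_A=\min\{B,f(A)\}\quad\text{for all }A\subseteq[n].
\end{equation}
\end{lemma}
\begin{proof}
Profiles are monotone in $A$. So by safety and (\ref{inv}), $X_A=\F_q^B$ whenever $|A|\ge k$. There are $q_0$ subsets of $[n]\setminus\{i\}$ of size less than $k$. This justifies each use of Lemma \ref{generic} below.

Initially, choose $X_1,\dots,X_n$ in turn. For $X_i$, use Lemma \ref{generic} with $V=\F_q^B$, $e=\alpha_i$ and the subspaces $X_A$, $A\subseteq[i-1]$. This gives (\ref{inv}) for $f_0$.

Suppose that (\ref{inv}) holds and that $i$ is repaired from $S=\{j_1,\dots,j_d\}$. Let $A$ range over the subsets of $[n]\setminus\{i\}$. For $h=1,\dots,d$, choose the message $Y_h$ by Lemma \ref{generic}, with $V=X_{j_h}$, $e=\beta_{i,S,j_h}$ and the subspaces $X_A+Y_1+\dots+Y_{h-1}$. The numbers $r_h(A)=\dim(X_A+Y_1+\dots+Y_h)$ then satisfy
\[
r_h(A)=\min\{r_{h-1}(A)+\beta_{i,S,j_h},\ r_{h-1}(A\cup\{j_h\})\}.
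\]
Unrolling this recursion gives
\[
r_d(A)=\min_{P\subseteq S}\Bigl[r_0(A\cup P)+\sum_{j\in S\setminus P}\beta_{i,S,j}\Bigr].
\]
Choose the new content $X_i'$ by Lemma \ref{generic}, with $V=Y_1+\dots+Y_d$, $e=\alpha_i$ and the subspaces $X_A$. Then
\[
\dim(X_A+X_i')=\min\{r_0(A)+\alpha_i,\ r_d(A)\}.
\]
We have $r_0=\min\{B,f\}$, and the term $P=S$ is at most $B$. Hence the right side is the minimum of $B$ and (\ref{update}). By Lemma \ref{profile}, (\ref{inv}) is preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{capacity}]
Under the hypothesis of part 3, (\ref{inv}) says that any $k$ nodes always span $\F_q^B$. This gives the code required there.

\emph{Converse.} Fix a rule and $T$. By (\ref{rec}), Lemma \ref{profile} and induction on $T$, some sequence of at most $T$ events leads to a profile with $\mu\le C_T(f_0)$. Take a corresponding set of $k$ nodes and a minimum cut. The history does not depend on the file. By induction along the acyclic flow graph, the symbols crossing the cut determine all symbols on its sink side, and hence the file. So $M\le Q^{C_T(f_0)}$. Therefore $C\le C_T(f_0)$ for every $T$, and no rule keeps all min-cuts above $C_T(f_0)$.

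\emph{Counting profiles.} Fix an integer $1\le B\le m$ and write $\bar f=\min\{B,f\}$. By (\ref{update}), $\overline{R_{i,S}f}$ depends only on $\bar f$. Hence, by (\ref{rec}), so does the truth of $C_T(f)\ge B$.

Let $\cP$ be the set of functions $\bar f$, where $f$ is the profile of a $B$-safe history. Apply Lemma \ref{realize} with $q=2^n$. Every member of $\cP$ is then the rank function of $n$ subspaces, of which the $i$th is spanned by $\alpha_i$ vectors of $\F_q^B$. Thus
\begin{equation}\label{count}
|\cP|\le q^{Bm}\le N .
\end{equation}

\emph{An optimal rule.} Let $\cW_T=\{g\in\cP:C_T(g)\ge B\}$. Then $\cW_0=\cP$, and these sets decrease with $T$. A function $g\in\cP$ belongs to $\cW_{T+1}$ exactly when every event $(i,\cM)$ has a set $S\in\cM$ with $\overline{R_{i,S}g}\in\cW_T$. So $\cW_{T+1}$ is determined by $\cW_T$, and (\ref{count}) gives $\cW_T=\cW_N$ for all $T\ge N$.

Take $B=C_N(f_0)$. This is an integer at most $m$, and it is at least $1$ because every $Out$ vertex is reachable from $s$. Then $\bar f_0\in\cW_N$. Consider the rule that remembers $\bar f$ and always chooses a set that keeps $\bar f$ in $\cW_N$. It has at most $N$ states, and all its histories are $B$-safe. By part 3, $C\ge C_N(f_0)$. Since $C_T(f_0)$ is nonincreasing in $T$, the converse completes parts 1--3.

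\emph{Algorithm.} For each $B\le m$, generate $\cP$ by a search from $\bar f_0$. Use (\ref{update}), truncate at $B$, and discard functions with $\mu<B$. Then compute $\cW_1,\cW_2,\dots$ until they stabilize. An update takes $2^{O(n)}$ arithmetic operations, so (\ref{count}) gives the time in part 4. The capacity is the largest $B$ with $\bar f_0\in\cW_N$.
\end{proof}

\section{Proof of Theorem \ref{hard}}
Membership in EXPTIME follows from Theorem \ref{capacity}. For hardness we simulate a game by a simple system. Repairs travel around a ring, and the chosen surviving sets record the moves of one player. The order of the failures records the moves of the other.

\subsection{Cuts in simple systems}
The \emph{helpers} of a version are the versions from which it downloaded. Given a set $D$ of versions, call a member of $D$ a \emph{root} if it is initial or has a helper outside $D$.

\begin{lemma}\label{roots}
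In a simple system, $f(A)$ is the least number of roots of a set $D$ that contains the current versions of $A$.
\end{lemma}
\begin{proof}
Given a finite cut, let $D$ consist of the versions whose $Out$ is on the sink side. For each root, the cut contains its storage edge or an edge into its $In$. These edges are distinct for distinct roots. Conversely, given $D$, put on the sink side the $Out$ of every member and the $In$ of every member that is not a root. The cut consists of the storage edges of the roots.
\end{proof}

\subsection{A formula game}
Let $\varphi(w,u,w')$ be a CNF formula with $\gamma\ge1$ clauses, where $u\in\{0,1\}$, $w,w'\in\{0,1\}^\ell$ and $\ell\ge1$. In round $t=1,2,\dots$ the opponent picks $u_t$, and then the player picks $w_t$. The player wins if $\varphi(w_{t-1},u_t,w_t)$ holds for all $t\ge2$.

\begin{lemma}\label{game}
Deciding whether the player has a winning strategy is EXPTIME-hard.
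\end{lemma}
\begin{proof}
EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space \cite{cks}. Fix such a machine, with binary branching, and an input. We may assume that every branch halts in fewer than $2^\lambda$ steps, where $\lambda$ is polynomial in the input length. We regard halting configurations as their own successors.

Let $w$ contain a configuration, a $\lambda$-bit counter and a choice bit. We impose the following conditions on a round.
\begin{itemize}
\item The counter increases by one modulo $2^\lambda$.
\item If the new counter is $0$, the new configuration is the initial one. Otherwise it is a successor of the old one. The successor is selected by $u$ at a universal configuration and by the choice bit of $w'$ at an existential one.
\item The new configuration is not rejecting.
\end{itemize}
A circuit of polynomial size checks these conditions. Including its gate values in $w'$ turns it into a CNF formula.

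If the machine accepts, the player starts with the initial configuration and counter $0$, and repeats an accepting strategy. If it rejects, the opponent waits for the counter to return to $0$ and then forces a rejecting configuration.
\end{proof}

\subsection{The system}
A \emph{position} is a pair $(p,j)$ with $p\in\mathbb{Z}_3$ and $0\le j\le\ell$. We call $p$ its \emph{phase}. Positions are ordered cyclically as
\[
(p,0),(p,1),\dots,(p,\ell),(p+1,0),\dots
\]
In a round $t\equiv p\pmod3$, the bit $u_t$ is played at $(p,0)$, and the $j$th bit of $w_t$ is played at $(p,j)$.

Create a \emph{clause token} $(\kappa,p)$ for each clause $\kappa$ and phase $p$. For this token, the positions $(p-1,1),\dots,(p-1,\ell)$ stand for $w$, the position $(p,0)$ stands for $u$, and $(p,1),\dots,(p,\ell)$ stand for $w'$. For a position $z$ and a bit $b$, let $\Theta(z,b)$ contain $(\kappa,p)$ exactly when
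\begin{itemize}
\item $z$ is one of these positions and the value $b$ at $z$ makes a literal of $\kappa$ true, or
\item $z=(p+1,\ell)$.
\end{itemize}
Create also $3\gamma$ dummy tokens, and add some of them to these sets so that $|\Theta(z,0)|=|\Theta(z,1)|$ for each $z$. There are $6\gamma$ tokens in all. Put $B=6\gamma+4$.

The system has four kinds of nodes.
\begin{enumerate}
\item \emph{Token pairs.} For each token $\theta$ there are nodes $a_\theta$ and $a_\theta'$. Each is repaired from the other alone. Write $E(z,b)=\{a_\theta:\theta\in\Theta(z,b)\}$.
\item \emph{Switches.} For each phase $p$ there are nodes $y_{p,0}$ and $y_{p,1}$. The only surviving set of $y_{p,b}$ is $\{y_{p,1-b}\}\cup E((p,0),b)$.
\item \emph{The ring.} There is a node $x_z$ for each position $z$. Let $z^-$ be the preceding position. If $z=(p,0)$, the only surviving set of $x_z$ is $\{x_{z^-},y_{p,0},y_{p,1}\}$. Otherwise its surviving sets are $\{x_{z^-}\}\cup E(z,b)$ for $b=0,1$.
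\item \emph{Checks.} Let $n_0$ be the number of nodes defined so far, and put $k=n_0+B$. Each clause token $\theta=(\kappa,p)$ has $k$ check nodes. Their only surviving set consists of $x_{(p+1,\ell)}$, $x_{(p,\ell)}$, the six switch nodes, and all $a_{\theta'}$ with $\theta'\ne\theta$.
\end{enumerate}
With unit storage and downloads and free choice, this is a simple system. It has $k<n$ and can be built in polynomial time.

The $6\gamma$ token pairs, the three switches and the ring form $B$ disjoint \emph{groups}. Every noninitial version of a node in a group has exactly one helper in that group. Hence, if $D$ meets a group, its earliest member in that group is a root. (Initial versions come first, in any order.)

\begin{lemma}\label{sound}
A rule that produces only $B$-safe histories yields a winning strategy for the player.
\end{lemma}
\begin{proof}
First fail $y_{p,0}$ for each $p$. To play round $t\equiv p$ with the opponent's bit $u_t$, fail
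\[
y_{p,u_t},\ x_{(p,0)},\ x_{(p,1)},\ \dots,\ x_{(p,\ell)}
\]
in this order. For $j\ge1$, let the $j$th bit of $w_t$ be the least $b$ for which the rule chose the $b$th surviving set of $x_{(p,j)}$. This defines a strategy.

Suppose that it violates a clause $\kappa$ in a round $t\ge2$ of phase $p$. Put $\theta=(\kappa,p)$, and now fail the $k$ check nodes of $\theta$. Let $D$ consist of the current versions of
\begin{itemize}
\item these $k$ check nodes and all $a_{\theta'}$ with $\theta'\ne\theta$,
\item the six switch nodes, and
\item $x_{(p+1,\ell)}$ and the ring nodes of phases $p-1$ and $p$.
\end{itemize}
The token nodes have never failed, and they give $6\gamma-1$ roots.

Since $\kappa$ is violated, $\theta$ is in none of the sets $\Theta(z,b)$ for the bits played in rounds $t-1$ and $t$. It is also in neither set $\Theta((p+1,0),b)$. In each switch, the node that failed last therefore has all its helpers in $D$. So the switches give at most three roots.

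The ring versions of phases $p-1$ and $p$ were created in order in the last two rounds, starting from the current version of $x_{(p+1,\ell)}$. The switch versions that they read are still current, and none of them read $a_\theta$. So the ring gives at most one root. The check versions are not roots.

Thus $D$ has at most $B-1$ roots. By Lemma \ref{roots}, the history is not $B$-safe, a contradiction.
\end{proof}

\begin{lemma}\label{complete}
If the player has a winning strategy, some rule produces only $B$-safe histories. If the player has a strategy that satisfies $\varphi$ through round $L\ge3$, some rule is $B$-safe during the first $L-3$ failures.
\end{lemma}
\begin{proof}
A \emph{transcript} is a nonempty prefix of a bit sequence $u_1,w_1,u_2,w_2,\dots$ in which the player follows the strategy. We attach to every version of $x_z$ a transcript whose last bit is at position $z$. An initial version gets any such transcript that ends within the first three rounds. A new version gets the transcript of its ring helper, extended by one bit $b$ as follows.
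\begin{itemize}
\item If $z=(p,0)$, then $b$ is the bit for which $y_{p,b}$ failed more recently than $y_{p,1-b}$. If neither has failed, $b=0$.
\item Otherwise $b$ is the bit prescribed by the strategy, and the rule chooses the $b$th surviving set.
\end{itemize}
This defines a rule for every order of failures. After $T$ failures, all transcripts end by round $T+3$. So the argument below proves both claims.

Suppose that a set $D$ contains the current versions of $k$ nodes and has fewer than $B$ roots. At least $k-n_0=B$ of these nodes are checks. Hence $D$ contains a check version $v$ that is not a root. Let $\theta=(\kappa,p)$ be its token.

The helpers of $v$ lie in $D$, and they meet all $B-1$ groups other than the pair of $\theta$. Each of those groups therefore contains exactly one root. The pair of $\theta$ contains none, so $D$ contains no version of $a_\theta$.

Let $v_0$ and $v_1$ be the versions of $x_{(p+1,\ell)}$ and $x_{(p,\ell)}$ that helped $v$. Every surviving set of $x_{(p+1,\ell)}$ contains $a_\theta$. So $v_0$ is a root, and it is the only root in the ring.

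Follow ring helpers backwards from $v_1$. We stay in $D$ until we reach a root, which must be $v_0$. Before that, we pass through versions at all $2(\ell+1)$ positions of phases $p$ and $p-1$. These versions are in $D$ and are not roots. Their bits form the last two rounds of the transcript of $v_1$, so they satisfy $\kappa$. Hence one of them, at a position $z$ with bit $b$, has $\theta\in\Theta(z,b)$.

If $z\ne(p,0)$, this version was helped by a version of $a_\theta$, which must then lie in $D$. This is a contradiction.

If $z=(p,0)$, its two helpers in the switch lie in $D$. If both are initial, the switch contains two roots. Otherwise the later one is a version of $y_{p,b}$. It was helped by $a_\theta$, so it is a root. The earliest member of $D$ in the switch is a different root. Either way the switch contains two roots, again a contradiction.

Lemma \ref{roots} now gives $\mu\ge B$.
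\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem \ref{hard}]
By Theorem \ref{capacity} and Lemmas \ref{sound} and \ref{complete}, we have $C\ge B$ if and only if the player wins. Lemma \ref{game} gives part 1.

For part 2, let $\varphi$ say that a $\lambda$-bit integer in $w'$ is one more than the corresponding integer in $w$, with no overflow allowed. With auxiliary variables, $\varphi$ has size polynomial in $\lambda$, and so does the system. The player cannot win, so $C<B$. The player can, however, satisfy $\varphi$ through round $2^\lambda$. By Lemma \ref{complete} and the converse argument of Section IV, $C_T(f_0)\ge B$ for $T\le2^\lambda-3$.

For part 3, let the integer increase modulo $2^\lambda$ instead. The player now wins, so $C\ge B$. A rule that attains the capacity produces only $B$-safe histories, by the cut argument of Section IV. Suppose that it has $K$ states. Run the failures of Lemma \ref{sound} with all $u_t=0$. They repeat every three rounds, so the sequence $w_t$ is eventually periodic, with a period of at most $3K$. By Lemma \ref{sound} this sequence satisfies $\varphi$, so every period is a multiple of $2^\lambda$. Hence $K\ge2^\lambda/3$.

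In both constructions $\lambda\le n\le\lambda^{O(1)}$, which gives the stated bounds for large $\lambda$.
\end{proof}

\section{Conclusion}
We determined the functional-repair capacity of a heterogeneous DSS that chooses among its available surviving sets. Linear codes attain it over a field whose size depends only on $n$ and $k$. It can exceed the value of every fixed choice, and deciding whether it reaches a given value is EXPTIME-complete for unary storage sizes.

Our codes use the current coding vectors of all nodes, and we do not claim that they are efficient. Our separation and hardness results use prescribed lists of surviving sets. They do not settle the corresponding questions for homogeneous systems in which any $d$ helpers may be chosen. It also remains open whether $C/C_{\rm fix}$, which is $3/2$ in Example \ref{ex}, can be arbitrarily large.

\end{document}
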